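# Gaussian Quadratic Chaos Is Extremal in Second-Order Concentration, with Applications

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines the extremal functions in second-order Gaussian concentration. Let $\boldsymbol x$ be a standard Gaussian vector and let $f$ be a smooth function whose gradient has mean zero. We prove that each exponential moment of $f(\boldsymbol x)-\mathbb E[f(\boldsymbol x)]$ is at most the supremum over $y$ of the same moment of the centered quadratic form with matrix $\frac12\nabla^2f(y)$. No constant is lost, and equality holds only for quadratic $f$. Hence Gaussian quadratic chaos is the worst case under every pointwise constraint on the Hessian. The inequality follows from a mean value theorem: the exponential moment *equals* that of a quadratic form whose matrix lies in the closed convex hull of these half-Hessians. The proof rests on the functional Blaschke–Santaló inequality. As consequences, the Hanson–Wright, Laurent–Massart, Schatten-norm and $m_\infty$ bounds extend unchanged to nonlinear functions, and we obtain a sharp second-order transport–entropy inequality. We then compare tail probabilities directly, up to a logarithmic factor for a general spectrum and up to the factor $e^2/2$ under a bound on the operator norm. For convex $f$, the comparison holds in the convex order. We also answer a question of Moshksar on positive-definite forms of given operator norm. The paper closes with applications to detection and to fading channels.

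## I. Introduction

### A. Summary of prior art

Let $\boldsymbol x$ be a standard Gaussian vector in $\mathbb R^n$. A symmetric matrix $A$ defines the quadratic chaos $\boldsymbol\Delta_A=\boldsymbol x^{\mathsf T}A\boldsymbol x-\operatorname{tr}(A)$. If $2A\prec I_n$ and $\lambda_1,\dots,\lambda_n$ are the eigenvalues of $A$, then
$$
\Psi(A):=\ln\mathbb E[e^{\boldsymbol\Delta_A}]=-\tfrac12\ln\det(I_n-2A)-\operatorname{tr}(A)=\sum_{i=1}^n\psi(\lambda_i),\tag{1}
$$
where $\psi(a)=-\frac12\ln(1-2a)-a$. Otherwise $\Psi(A)=\infty$. The function $\Psi$ is strictly convex where it is finite.

Most tail bounds for $\boldsymbol\Delta_A$ combine (1) with Markov's inequality. One example is the Gaussian case of the Hanson–Wright inequality (HWI) [1], [2],
$$
\Pr(\boldsymbol\Delta_A>t)\le\exp\Big(-\kappa\min\Big\{\frac{t^2}{\|A\|_2^2},\frac{t}{\|A\|}\Big\}\Big).\tag{2}
$$
Another is the Laurent–Massart inequality (LMI) [3]. Moshksar [4] improved the constants in both, derived bounds in terms of Schatten norms, and obtained as their limit the $m_\infty$ bound
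$$
\Pr(\boldsymbol\Delta_A>t)\le\Big(1+\frac{t}{r\|A\|}\Big)^{r/2}e^{-t/(2\|A\|)},\qquad r=\operatorname{rank}(A).\tag{3}
$$
He also compared $\boldsymbol\Delta_A$ directly with chi-squared variables, and asked for the supremum of $\Pr(\boldsymbol\Delta_A>t)$ over positive-definite matrices of given size and operator norm. Related extremal problems, with the trace or the Hilbert–Schmidt norm fixed, are studied in [5], [6]. Sharp constants for quadratic forms in strictly sub-Gaussian variables appear in [7].

Bounds of the type (2) are known far beyond quadratic forms. For $f:\mathbb R^n\to\mathbb R$, write
$$
\boldsymbol\Delta_f=f(\boldsymbol x)-\mathbb E[f(\boldsymbol x)],\qquad A_f(y)=\tfrac12\nabla^2f(y).\tag{4}
$$
We call $f$ *balanced* if $\mathbb E[\nabla f(\boldsymbol x)]=0$. Every even function is balanced, and every function becomes balanced after a linear term is subtracted.

Adamczak and Wolff [8] showed that a balanced $f$ satisfies (2) with the two norms replaced by $\sup_y\|A_f(y)\|_2$ and $\sup_y\|A_f(y)\|$, at the price of a prefactor and an unspecified $\kappa$. This phenomenon is called second-order concentration; see also [9]–[11]. These results give the order of the exponent. They leave open whether a nonquadratic function can fluctuate more than all the quadratic forms that share its Hessians.

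At first order, the corresponding question is settled by the Gaussian concentration inequality, which can be written as
$$
\mathbb E[e^{s\boldsymbol\Delta_f}]\le\sup_y\mathbb E\big[e^{s\nabla f(y)^{\mathsf T}\boldsymbol x}\big].\tag{5}
$$
At second order, the closest exact result we know is a lemma of Cheridito, Soner and Touzi [12]. It states that, among double Itô integrals whose matrix integrand has operator norm at most one, the identity matrix maximizes the exponential moments. Through the martingale representation, this covers the single constraint $\|A_f(y)\|\le\alpha$. We prove the second-order analogue of (5) in general.

### B. Contributions and main results

Throughout, $f$ has a Lipschitz gradient. Thus $A_f(y)$ exists for almost every $y$, and conditions on it are understood almost everywhere. The paper makes six contributions.

**1)** Our main result is a mean value theorem for exponential moments. Define
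$$
\mathcal M(f)=\sup_{m\in\mathbb R^n}\Big\{\mathbb E[f(m+\boldsymbol x)]-\tfrac12|m|^2\Big\}.\tag{6}
$$

**Proposition 1.** *Let $K$ be a compact convex set of symmetric matrices with $2A\prec I_n$ for all $A\in K$, and assume $A_f(y)\in K$.*

*(a) There is an absolutely continuous random vector $\boldsymbol y$ such that*
$$
\Psi\big(\mathbb E[A_f(\boldsymbol y)]\big)\le\ln\mathbb E[e^{f(\boldsymbol x)}]-\mathcal M(f)\le\mathbb E\big[\Psi(A_f(\boldsymbol y))\big].\tag{7}
$$
*In particular, the middle term equals $\Psi(A)$ for some $A\in K$.*

*(b) If the middle term equals $\max_K\Psi$, then $f$ is a polynomial of degree at most two.*

*(c) With $b=\mathbb E[\nabla f(\boldsymbol x)]$,*
$$
0\le\mathcal M(f)-\mathbb E[f(\boldsymbol x)]\le\max_{A\in K}\tfrac12b^{\mathsf T}(I_n-2A)^{-1}b.\tag{8}
$$
*Hence, if $f$ is balanced, then $\mathbb E[e^{\boldsymbol\Delta_f}]=\mathbb E[e^{\boldsymbol\Delta_A}]$ for some $A\in K$.*

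*Proof:* See Section IV. ∎

**Corollary 1.** *If $f$ is balanced, then for every real $s$,*
$$
\mathbb E[e^{s\boldsymbol\Delta_f}]\le\operatorname*{ess\,sup}_y\ \mathbb E\big[e^{s\boldsymbol\Delta_{A_f(y)}}\big].\tag{9}
$$
*If $s\ne0$ and the right side is finite, then equality holds if and only if $f$ is a quadratic form plus a constant.*

*Proof:* Suppose the right side equals $e^c<\infty$. The function $\psi$ is nonnegative and tends to $\infty$ at both ends of $(-\infty,\frac12)$. Therefore $K=\{A:\Psi(A)\le c\}$ is compact and convex. Apply Proposition 1 to $sf$. ∎

Thus, for an arbitrary set $\mathcal A$ of symmetric matrices, maximizing $\mathbb E[e^{s\boldsymbol\Delta_f}]$ over all balanced $f$ with $A_f(y)\in\mathcal A$ reduces to maximizing $\Psi(sA)$ over $A\in\mathcal A$.

The proof differentiates the functional that appears in the exponential form of hypercontractivity [13]. The logarithmic Sobolev inequality shows that this derivative is nonnegative. We bound it from above with the reverse logarithmic Sobolev inequality of Artstein-Avidan, Klartag, Schütt and Werner [14]. Reverse inequalities of a different kind, involving the Gaussian width of the set of gradients, were connected with mean-field approximation in [15], [16].

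**2)** Corollary 1 compares tail probabilities in a way that uses the whole spectrum.

**Proposition 2.** *Let $f$ be balanced and let $B\neq0$ be a positive-semidefinite matrix of any size. Assume $\|A_f(y)\|_j\le\|B\|_j$ for every integer $j\ge2$. Then*
$$
\mathbb E[e^{s\boldsymbol\Delta_f}]\le\mathbb E[e^{s\boldsymbol\Delta_B}],\qquad s\ge0.\tag{10}
$$
*Moreover, there is an absolute constant $C$ such that for every $t>0$,*
$$
\Pr(\boldsymbol\Delta_f>t)\le C\,q\ln\frac eq,\qquad\text{where }q=\Pr(\boldsymbol\Delta_B>t).\tag{11}
$$

*Proof:* See Section V. ∎

By (10), every upper-tail bound for $\boldsymbol\Delta_B$ derived from (1) by Markov's inequality also holds for $\boldsymbol\Delta_f$. This includes the Schatten-norm bounds of [4].

**3)** If only two norms are prescribed, the logarithm in (11) can be removed.

**Proposition 3.** *Let $f$ be balanced, with $\|A_f(y)\|\le\alpha$ and $\|A_f(y)\|_2^2\le k\alpha^2$ for real numbers $\alpha,k>0$. Then for every real $c$,*
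$$
\mathbb E\big[(\boldsymbol\Delta_f-c)_+^2\big]\le\mathbb E\big[(\alpha(\chi_k^2-k)-c)_+^2\big].\tag{12}
$$
*If $k\ge2$, then for every $t>0$,*
$$
\Pr(\boldsymbol\Delta_f>t)\le\frac{e^2}{2}\Big(1-F_k\Big(k+\frac t\alpha\Big)\Big).\tag{13}
$$

*Proof:* See Section VI. ∎

The choice $k=n$ is always admissible. The proof extends the stochastic control method of [12] beyond exponential test functions.

**4)** For convex functions, every convex test function is allowed.

**Proposition 4.** *Let $f$ be balanced, with $0\preceq A_f(y)\preceq B$. Then for every convex $\Phi:\mathbb R\to\mathbb R$,*
$$
\mathbb E[\Phi(\boldsymbol\Delta_f)]\le\mathbb E[\Phi(\boldsymbol\Delta_B)].\tag{14}
$$

*Proof:* See Section VII. ∎

**5)** The chi-squared tail in (13) is the exact answer to the question in [4].

**Proposition 5.** *For $\alpha>0$ and $t\ge0$, the maximum over $n\times n$ matrices is*
$$
\max_{A\succ0,\ \|A\|=\alpha}\Pr(\boldsymbol\Delta_A>t)=1-F_n\Big(n+\frac t\alpha\Big).\tag{15}
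$$

*Proof:* See Section VIII. ∎

For $n\ge2$, passing from positive-definite forms to all balanced $f$ with $\|A_f(y)\|\le\alpha$ therefore increases the worst-case tail by a factor of at most $e^2/2<3.7$. Subsection II-C shows that it does increase.

**6)** Section III gives two applications. In covariance change detection, Gaussian alternatives determine the range of the error exponent for a class of non-Gaussian alternatives. For Rayleigh fading channels, an outage bound for the low-SNR quadratic approximation holds for the mutual information itself.

### C. Notation

Random quantities are boldfaced, and $\boldsymbol\xi_1,\boldsymbol\xi_2,\dots$ are independent standard normal variables. The law of $\boldsymbol x$ is $\gamma$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_j$ for the Schatten $j$-norm and $\preceq$ for the positive-semidefinite order. For real $k>0$, $\chi_k^2$ is a gamma variable with shape $k/2$ and scale $2$, and $F_k$ is its distribution function. Differential entropy is $h(\cdot)$, relative entropy is $D(\cdot\|\cdot)$, and $a_+=\max\{a,0\}$.

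## II. Analysis of the Results in Subsection I-B

### A. HWI, LMI and the $m_\infty$ bound for nonlinear functions

Assume $A_f(y)\preceq\alpha I_n$ and $\|A_f(y)\|_2^2\le\beta$, where $\alpha,\beta>0$. Put $k=\beta/\alpha^2$ and $b=\mathbb E[\nabla f(\boldsymbol x)]$. The ratio
$$
\frac{\psi(a)}{a^2}=\int_0^1\frac{2u\,du}{1-2au}
$$
increases with $a$. Proposition 1 therefore gives
$$
\ln\mathbb E[e^{s\boldsymbol\Delta_f}]\le\frac{s^2|b|^2}{2(1-2s\alpha)}+k\psi(s\alpha),\qquad0\le s<\frac1{2\alpha}.\tag{16}
$$
Since $\psi(a)\le a^2/(1-2a)$ for $0\le a<\frac12$, the Chernoff argument of [3] yields LMI for $f$:
$$
\Pr\Big(\boldsymbol\Delta_f>2\sqrt{(\beta+|b|^2/2)\,u}+2\alpha u\Big)\le e^{-u},\qquad u>0.
$$

If $f$ is balanced, the choice $2s\alpha=t/(t+k\alpha)$ in (16) gives
$$
\Pr(\boldsymbol\Delta_f>t)\le\Big(1+\frac t{k\alpha}\Big)^{k/2}e^{-t/(2\alpha)}.\tag{17}
$$
If $\|A_f(y)\|\le\alpha$ and $A_f(y)$ has rank at most $r$, we may take $k=r$. This is the $m_\infty$ bound (3), although the range of the Hessian may now vary with $y$.

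The right side of (17) equals $\exp(-\frac k2g(\alpha t/\beta))$, where $g(\rho)=\rho-\ln(1+\rho)$. As $g(\rho)/\rho^2$ decreases and $g(\rho)/\rho$ increases, we have $g(\rho)\ge g(1)\min\{\rho^2,\rho\}$. Hence every balanced $f$ satisfies
$$
\Pr(\boldsymbol\Delta_f>t)\le\exp\Big(-\frac{1-\ln2}{2}\min\Big\{\frac{t^2}\beta,\frac t\alpha\Big\}\Big).
$$
Cramér's theorem for $f(z)=|z|^2$ and $t=n\to\infty$ rules out a larger constant. For quadratic $f$, these steps are elementary consequences of (1). Our contribution is that nonlinearity costs nothing.

### B. A second-order transport–entropy inequality

For a probability measure $\mu$ with mean zero and finite second moment, the Zolotarev distance of order two is
$$
\zeta_2(\mu,\gamma)=\sup\Big\{\int f\,d\mu-\int f\,d\gamma:\ \|\nabla^2f(y)\|\le1\Big\}.
$$

**Corollary 2.** *For every such $\mu$,*
$$
D(\mu\|\gamma)\ge\zeta_2(\mu,\gamma)-\frac n2\ln\Big(1+\frac{2\zeta_2(\mu,\gamma)}n\Big).\tag{18}
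$$
*Equality holds for $\mu=N(0,cI_n)$ whenever $c\ge1$.*

*Proof:* Both measures have mean zero, so we may take $f$ balanced. The Gibbs variational inequality and (16) give
$$
s\Big(\int f\,d\mu-\int f\,d\gamma\Big)\le D(\mu\|\gamma)+n\psi(s/2),\qquad0\le s<1.
$$
Optimizing over $f$ and $s$ proves (18). For $\mu=N(0,cI_n)$, the function $f(z)=|z|^2/2$ shows that $\zeta_2\ge n(c-1)/2$, while $D(\mu\|\gamma)=\frac n2(c-1-\ln c)$. The right side of (18) increases with $\zeta_2$, so equality follows. ∎

### C. Two limits of the comparison

**Example 1.** The exponential in (9) cannot be replaced by an arbitrary convex function. We show that the fourth moment fails.

Let $G(A)=\mathbb E[\boldsymbol\Delta_A^4]=12\|A\|_2^4+48\operatorname{tr}(A^4)$. Take $A=\operatorname{diag}(2,-1)$ and $v=(\sqrt3,\sqrt{14})^{\mathsf T}/\sqrt{17}$. Then $\nabla G(A)=144\operatorname{diag}(14,-3)$, so $v^{\mathsf T}\nabla G(A)v=0$. Consider the even function
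$$
f(z)=z^{\mathsf T}Az+\varepsilon\cos(\omega v^{\mathsf T}z).
$$
The difference $A_f(y)-A$ is a multiple of $vv^{\mathsf T}$ of size $O(\varepsilon)$. Hence $\sup_yG(A_f(y))=G(A)+O(\varepsilon^2)$. On the other hand,
$$
\mathbb E[\boldsymbol\Delta_f^4]=G(A)+4\varepsilon\operatorname{Cov}\big(P(\boldsymbol\xi_1),\cos(\omega\boldsymbol\xi_1)\big)+O(\varepsilon^2),
$$
where $P(u)=\mathbb E[\boldsymbol\Delta_A^3\mid v^{\mathsf T}\boldsymbol x=u]$. This is an even polynomial with leading term $(v^{\mathsf T}Av)^3u^6$, and $v^{\mathsf T}Av=-8/17\ne0$. By uniqueness of Fourier transforms, the covariance is nonzero for some $\omega$. A small $\varepsilon$ of the same sign as the covariance gives $\mathbb E[\boldsymbol\Delta_f^4]>\sup_yG(A_f(y))$. ⋄

**Example 2.** The factor $e^2/2$ in (13) cannot be replaced by $1$, even for convex $f$.

Given $t>0$, let $R^2=n+t/\alpha$. Put $f(z)=\alpha|z|^2$ for $|z|\le R$ and $f(z)=\alpha(2R|z|-R^2)$ otherwise. Then $f$ is even, $0\preceq A_f(y)\preceq\alpha I_n$, and $\mathbb E[f(\boldsymbol x)]<n\alpha$. The event $\{\boldsymbol\Delta_f>t\}$ is therefore the exterior of a ball of radius less than $R$. Its probability exceeds $1-F_n(n+t/\alpha)$. ⋄

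## III. Applications

### A. Statistical Signal Processing

Reference [4] tests one Gaussian covariance against another. Suppose instead that the alternative has a density $p=e^{-U}$. We assume only that $U$ has a Lipschitz gradient and that the local precision matrix $\nabla^2U(y)$ lies in a compact convex set $\mathcal P$ of positive-definite matrices.

**Corollary 3.** *For every $C_0\succ0$, there is $P\in\mathcal P$ such that*
$$
\min_mD\big(N(m,C_0)\,\|\,p\big)=D\big(N(0,C_0)\,\|\,N(0,P^{-1})\big).\tag{19}
$$
*If $p$ is even, the minimum is attained at $m=0$.*

*Proof:* After a linear change of variables, $C_0=I_n$. Let $f$ be the logarithm of the density of $p$ with respect to $\gamma$. Then $\mathbb E[e^{f(\boldsymbol x)}]=1$ and $A_f=\frac12(I_n-\nabla^2U)$. Moreover,
$$
\mathbb E[f(m+\boldsymbol x)]-\tfrac12|m|^2=-D\big(N(m,I_n)\,\|\,p\big),\qquad
\Psi\big(\tfrac12(I_n-P)\big)=D\big(\gamma\,\|\,N(0,P^{-1})\big).
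$$
Apply Proposition 1. If $p$ is even, then $f$ is balanced. ∎

By the Chernoff–Stein lemma, $D(N(0,C_0)\|p)$ is the optimal Type II error exponent for testing $N(0,C_0)$ against $p$ from independent samples. Thus the smallest exponent in this nonparametric class is attained by a Gaussian alternative. Among even alternatives, so is the largest.

### B. Wireless Communications

Consider a Rayleigh fading channel with $M$ transmit and $N$ receive antennas. The $N\times M$ matrix $\boldsymbol H$ has independent $CN(0,1)$ entries, and the mutual information is
$$
\boldsymbol{\mathcal I}=\ln\det\big(I_N+\eta\boldsymbol H\boldsymbol H^{\mathsf H}\big),\qquad\eta=\mathsf{SNR}/M.
$$

**Corollary 4.** *For every $\mathsf{SNR}>0$ and $0\le r\le7/8$,*
$$
\Pr\big(\boldsymbol{\mathcal I}<\mathbb E[\boldsymbol{\mathcal I}]-rN\,\mathsf{SNR}\big)\le\big((1-r)e^r\big)^{MN}.\tag{20}
$$

*Proof:* Write $\boldsymbol{\mathcal I}=f(\boldsymbol x)$, where $\boldsymbol x\in\mathbb R^{2MN}$ lists the real and imaginary parts of $\sqrt2\boldsymbol H$. The function $f$ is even. With $w(u)=\ln(1+u^2)$,
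$$
\ln\det(I_N+GG^{\mathsf H})=\tfrac12\operatorname{tr}w(\tilde G),\qquad\tilde G=\begin{bmatrix}0&G\\G^{\mathsf H}&0\end{bmatrix}.
$$
In an eigenbasis of $\tilde G$, the second derivative of $\operatorname{tr}w$ in a direction $\tilde E$ is a sum of the numbers $|\tilde E_{ij}|^2$ weighted by divided differences of $w'$. Since $-\frac14\le w''\le2$, the eigenvalues of $A_f(y)$ lie in $[-\eta/16,\eta/2]$.

For $0\le a\le7$ we have $\psi(a/16)\le\psi(-a/2)$. Indeed, both sides vanish at $a=0$, and their derivatives are $a/(16(8-a))$ and $a/(2(1+a))$. Corollary 1 and the convexity of $\psi$ now give
$$
\ln\mathbb E\big[e^{-a\boldsymbol\Delta_f/\eta}\big]\le MN\big(a-\ln(1+a)\big).
$$
Apply Markov's inequality with $a=r/(1-r)$. ∎

The right side of (20) is exactly the Chernoff bound for the low-SNR approximation $\eta\operatorname{tr}(\boldsymbol H\boldsymbol H^{\mathsf H})$, and low SNR is the regime in which (20) is most informative.

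## IV. Proof of Proposition 1

We need two known entropy inequalities. The upper bound below is the reverse logarithmic Sobolev inequality of [14]. The lower bound is the matrix form of Stam's inequality [17].

**Lemma 1.** *Let $\boldsymbol z$ have density $e^{-U}$, where $U$ is smooth and $cI_n\preceq\nabla^2U\preceq c'I_n$ for some $c,c'>0$. Then*
$$
-\tfrac12\ln\det\mathbb E[\nabla^2U(\boldsymbol z)]\le h(\boldsymbol z)-\tfrac n2\ln(2\pi e)\le-\tfrac12\mathbb E[\ln\det\nabla^2U(\boldsymbol z)].\tag{21}
$$

*Proof:* See Appendix A. ∎

For $0\le\tau\le1$, define
$$
f_\tau(z)=\mathbb E\big[f(z+\sqrt{1-\tau}\,\boldsymbol x)\big],\qquad V_\tau(z)=\tfrac12|z|^2-f_\tau(z).\tag{22}
$$
For $\tau<1$, the function $f_\tau$ is smooth and
$$
A_\tau(z):=\tfrac12\nabla^2f_\tau(z)=\mathbb E\big[A_f(z+\sqrt{1-\tau}\,\boldsymbol x)\big]\in K.\tag{23}
$$
The heat equation gives $\partial_\tau V_\tau=\operatorname{tr}(A_\tau)$. Since $K$ is compact, there are constants $c_1,c_2,c_3>0$ such that
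$$
c_1I_n\preceq\nabla^2V_\tau=I_n-2A_\tau\preceq c_2I_n,\qquad\sup_z|V_\tau(z)-V_{\tau'}(z)|\le c_3|\tau-\tau'|.\tag{24}
$$
For $0<\tau\le1$, set
$$
Z(\tau)=(2\pi\tau)^{-n/2}\int e^{-V_\tau(z)/\tau}dz,\qquad L(\tau)=\tau\ln Z(\tau).
$$
Let $\boldsymbol z_\tau$ have density proportional to $e^{-V_\tau/\tau}$. By (24) and dominated convergence, $L$ is continuous on $(0,1]$ and continuously differentiable on $(0,1)$.

*The endpoints.* Clearly $L(1)=\ln\mathbb E[e^{f(\boldsymbol x)}]$. Expanding $V_\tau$ around its minimizer and using (24), we find
$$
c_2^{-n/2}\le Z(\tau)\,e^{(\min V_\tau)/\tau}\le c_1^{-n/2}.
$$
Hence $L(\tau)=-\min V_\tau+O(\tau)$, and
$$
\lim_{\tau\to0^+}L(\tau)=-\min V_0=\mathcal M(f).\tag{25}
$$

*The derivative.* Differentiation under the integral gives
$$
L'(\tau)=\ln Z(\tau)-\frac n2+\frac1\tau\mathbb E[V_\tau(\boldsymbol z_\tau)]-\mathbb E[\operatorname{tr}A_\tau(\boldsymbol z_\tau)].
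$$
The entropy of $\boldsymbol z_\tau$ is
$$
h(\boldsymbol z_\tau)=\frac1\tau\mathbb E[V_\tau(\boldsymbol z_\tau)]+\frac n2\ln(2\pi\tau)+\ln Z(\tau).
$$
Therefore
$$
L'(\tau)=h(\boldsymbol z_\tau)-\frac n2\ln(2\pi e\tau)-\mathbb E[\operatorname{tr}A_\tau(\boldsymbol z_\tau)].\tag{26}
$$
Apply Lemma 1 to $\boldsymbol z_\tau$, for which $\nabla^2U=(I_n-2A_\tau)/\tau$. The terms in $\ln\tau$ cancel, and by (1) the remaining terms give
$$
\Psi\big(\mathbb E[A_\tau(\boldsymbol z_\tau)]\big)\le L'(\tau)\le\mathbb E\big[\Psi(A_\tau(\boldsymbol z_\tau))\big].\tag{27}
$$

*Part (a).* Draw $\boldsymbol\tau$ uniformly from $(0,1)$, then draw $\boldsymbol z_{\boldsymbol\tau}$, and put
$$
\boldsymbol y=\boldsymbol z_{\boldsymbol\tau}+\sqrt{1-\boldsymbol\tau}\,\boldsymbol x,
$$
with $\boldsymbol x$ independent of both. By (23), $A_{\boldsymbol\tau}(\boldsymbol z_{\boldsymbol\tau})$ is the conditional expectation of $A_f(\boldsymbol y)$ given $(\boldsymbol\tau,\boldsymbol z_{\boldsymbol\tau})$. Integrate (27) over $(0,1)$, use (25), and apply Jensen's inequality on each side. This proves (7).

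The middle term of (7) thus lies between $\min_K\Psi$ and $\max_K\Psi$. Since $K$ is connected and $\Psi$ is continuous on it, that term is a value of $\Psi$ on $K$.

*Part (b).* Suppose $\int_0^1L'(\tau)\,d\tau=\max_K\Psi$. By (27), there are $\tau\in(0,1)$ and $z$ with $\Psi(A_\tau(z))=\max_K\Psi$. Jensen's inequality for the average (23) is then an equality. As $\Psi$ is strictly convex and the Gaussian density is positive, $A_f$ is constant almost everywhere. Since $\nabla f$ is Lipschitz, it is affine.

*Part (c).* The lower bound in (8) follows by taking $m=0$ in (6). Taylor's formula gives
$$
f_0(m)=\mathbb E[f(\boldsymbol x)]+b^{\mathsf T}m+m^{\mathsf T}\bar Am,\qquad\bar A=\int_0^12(1-u)A_0(um)\,du\in K.
$$
The upper bound follows from
$$
b^{\mathsf T}m-\tfrac12m^{\mathsf T}(I_n-2\bar A)m\le\tfrac12b^{\mathsf T}(I_n-2\bar A)^{-1}b.\qquad∎
$$

## V. Proof of Proposition 2

Letting $j\to\infty$ in the hypothesis gives $\|A_f(y)\|\le\|B\|$. For $0\le s<1/(2\|B\|)$, the power series of $\psi$ yields
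$$
\Psi(sA_f(y))=\sum_{j\ge2}\frac{(2s)^j}{2j}\operatorname{tr}\big(A_f(y)^j\big)\le\sum_{j\ge2}\frac{(2s)^j}{2j}\|B\|_j^j=\Psi(sB).
$$
Corollary 1 now gives (10). For larger $s$, the right side of (10) is infinite.

To prove (11), we estimate the loss in the Chernoff bound for $\boldsymbol\Delta_B$. The next lemma is also used in Section VIII.

**Lemma 2.** *Let $\lambda_1,\dots,\lambda_d>0$. The density of $\sum_i\lambda_i\boldsymbol\xi_i^2$ is nonincreasing on the set of positive $z$ with $z\ge\sum_i\lambda_i-2\min_i\lambda_i$.*

*Proof:* See Appendix B. ∎

Let $\lambda_i$ be the nonzero eigenvalues of $B$. Choose $s\in(0,1/(2\|B\|))$ such that $\frac d{ds}\Psi(sB)=t$, and put $J=st-\Psi(sB)$. By (10) and Markov's inequality,
$$
\Pr(\boldsymbol\Delta_f>t)\le e^{-J},\qquad q\le e^{-J}.\tag{28}
$$
Put $r_i=2s\lambda_i/(1-2s\lambda_i)$ and $\boldsymbol w=\frac12\sum_ir_i(\boldsymbol\xi_i^2-1)$. Exponential tilting gives
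$$
J=\tfrac12\sum_i\big(r_i-\ln(1+r_i)\big),\qquad q=e^{-J}\,\mathbb E\big[e^{-\boldsymbol w}\mathbb 1_{\boldsymbol w>0}\big].\tag{29}
$$

Let $\sigma^2=\operatorname{Var}(\boldsymbol w)=\frac12|r|^2$, where $r=(r_i)$. The inequality $u-\ln(1+u)\ge u^2/(2+2u)$ for $u\ge0$ gives $|r|^2\le4J(1+|r|)$. Hence $\sigma\le|r|\le1+4J$.

Next, $\mathbb E[\boldsymbol w^4]\le15\sigma^4$. Since $\boldsymbol w$ has mean zero, the Cauchy–Schwarz and Hölder inequalities give
$$
\Pr(\boldsymbol w>0)\ge\frac{(\mathbb E|\boldsymbol w|)^2}{4\sigma^2}\ge\frac{\sigma^4}{4\mathbb E[\boldsymbol w^4]}\ge\frac1{60}.
$$
With $\ell=11(1+4J)$, Chebyshev's inequality yields
$$
\Pr(0<\boldsymbol w\le\ell)\ge\frac1{60}-\frac1{121}>\frac1{120}.
$$
By Lemma 2, the density of $\boldsymbol w$ is nonincreasing on $(0,\infty)$. Hence $\Pr(0<\boldsymbol w\le1)\ge1/(120\ell)$, and (29) gives
$$
e^{-J}\le1320\,e\,(1+4J)\,q.
$$
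By (28), $J\le\ln(1/q)$, and (11) follows. ∎

## VI. Proof of Proposition 3

By scaling, assume $\alpha=\frac12$. Then $\|\nabla^2f\|\le1$ and $\|\nabla^2f\|_2^2\le k$. Let $\Phi$ be the convolution of $(\cdot-c)_+^2$ with a smooth, compactly supported probability density. The functions $\Phi,\Phi'',\Phi'''$ are nonnegative, and $\Phi'''$ has compact support.

*The comparison function.* For $0\le\theta\le1$ and $r\ge0$, let $\boldsymbol Y_{\theta,r}$ have cumulant generating function
$$
\Lambda(s)=\frac k2\big(-\ln(1-\theta s)-\theta s\big)+\frac{r\theta s^2}{2(1-\theta s)}.
$$
For $\theta>0$, this is the sum of a centered gamma variable and an independent centered compound Poisson variable. The latter has intensity $r/(2\theta)$ and exponential jumps of mean $\theta$. We have $\boldsymbol Y_{0,r}=0$, and $\boldsymbol Y_{1,0}$ has the law of $\frac12(\chi_k^2-k)$.

Define
$$
u(\theta,m,r)=\mathbb E[\Phi(m+\boldsymbol Y_{\theta,r})]=\frac1{2\pi i}\int_{\operatorname{Re}s=1/2}e^{sm+\Lambda(s)}\hat\Phi(s)\,ds,
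$$
where $\hat\Phi(s)=s^{-3}\int e^{-sz}\Phi'''(z)\,dz$. On the line of integration, $\hat\Phi$ decays faster than every power, $|1-\theta s|\ge\frac12$, and $|e^{\Lambda(s)}|\le e^{\Lambda(1/2)}$. Hence $u$ is smooth up to the boundary of its domain.

Subscripts on $u$ and $\Lambda$ denote partial derivatives. Direct calculation gives
$$
\Lambda_r=\frac{\theta s^2}{2(1-\theta s)},\qquad s+2\Lambda_r=\frac s{1-\theta s},\qquad\Lambda_\theta=k\Lambda_r+\frac r2(s+2\Lambda_r)^2.
$$
The last identity implies
$$
u_\theta=ku_r+\frac r2u_{mm}+2ru_{mr}+2ru_{rr}.\tag{30}
$$

In the integral for $u$, a factor $s$ differentiates $\Phi$, and a factor $(1-\theta s)^{-1}$ adds an independent exponential variable of mean $\theta$. Let $\boldsymbol e_1,\boldsymbol e_2$ be independent exponential variables of mean one. Then
$$
\begin{aligned}
u_r&=\tfrac\theta2\,\mathbb E[\Phi''(m+\boldsymbol Y_{\theta,r}+\theta\boldsymbol e_1)]\ge0,\\
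u_{mr}&=\tfrac\theta2\,\mathbb E[\Phi'''(m+\boldsymbol Y_{\theta,r}+\theta\boldsymbol e_1)]\ge0,\\
u_{mr}+2u_{rr}&=\tfrac\theta2\,\mathbb E[\Phi'''(m+\boldsymbol Y_{\theta,r}+\theta\boldsymbol e_1+\theta\boldsymbol e_2)]\ge0.
\end{aligned}\tag{31}
$$

*A supermartingale.* Let $\boldsymbol W$ be a standard Brownian motion in $\mathbb R^n$. With $f_\tau$ as in (22), put
$$
\boldsymbol m_\tau=f_\tau(\boldsymbol W_\tau)-\mathbb E[f(\boldsymbol x)],\quad\boldsymbol v_\tau=\nabla f_\tau(\boldsymbol W_\tau),\quad\boldsymbol H_\tau=\nabla^2f_\tau(\boldsymbol W_\tau),\quad\boldsymbol r_\tau=|\boldsymbol v_\tau|^2.
$$
Then $\boldsymbol m_0=0$, and $\boldsymbol r_0=0$ because $f$ is balanced. Averaging preserves the norm bounds, so $\|\boldsymbol H_\tau\|\le1$ and $\|\boldsymbol H_\tau\|_2^2\le k$. Itô's formula gives
$$
d\boldsymbol m=\boldsymbol v^{\mathsf T}d\boldsymbol W,\qquad d\boldsymbol r=2(\boldsymbol H\boldsymbol v)^{\mathsf T}d\boldsymbol W+\|\boldsymbol H\|_2^2\,d\tau.
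$$
By (30), the drift of $u(1-\tau,\boldsymbol m_\tau,\boldsymbol r_\tau)$ is
$$
-(k-\|\boldsymbol H\|_2^2)u_r-2(\boldsymbol r-\boldsymbol v^{\mathsf T}\boldsymbol H\boldsymbol v)u_{mr}-2(\boldsymbol r-|\boldsymbol H\boldsymbol v|^2)u_{rr}.
$$
Write $|\boldsymbol H\boldsymbol v|=a|\boldsymbol v|$ with $0\le a\le1$. Then $\boldsymbol v^{\mathsf T}\boldsymbol H\boldsymbol v\le a\boldsymbol r$. By (31), the drift is at most
$$
-2\boldsymbol r(1-a)\big(u_{mr}+(1+a)u_{rr}\big).
$$
The last factor is a convex combination of $u_{mr}$ and $u_{mr}+2u_{rr}$, so the drift is nonpositive.

The process is therefore a nonnegative local supermartingale on $[0,1)$. Fatou's lemma gives $\mathbb E[\Phi(\boldsymbol\Delta_f)]\le u(1,0,0)$. Letting the width of the mollifier tend to zero proves (12).

*The tail bound.* We use the standard argument of Pinelis [18] and Bentkus [19]. For $k\ge2$, the survival function $S$ of $\alpha(\chi_k^2-k)$ is log-concave. Thus $S(z)\le S(t)e^{-\omega(z-t)}$ for all $z$, where $\omega=-S'(t)/S(t)>0$. By (12), for $c<t$,
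$$
\Pr(\boldsymbol\Delta_f>t)\le\frac{\int_c^\infty2(z-c)S(z)\,dz}{(t-c)^2}\le\frac{2e^{\omega(t-c)}}{\omega^2(t-c)^2}\,S(t).
$$
The choice $c=t-2/\omega$ proves (13). ∎

## VII. Proof of Proposition 4

We use two classical facts.

- Hargé's inequality [20] states that if $\mu$ is $\gamma$ conditioned on a convex set of positive measure, and $m$ is the mean of $\mu$, then $\int\varphi(z-m)\,d\mu(z)\le\int\varphi\,d\gamma$ for every convex $\varphi$.
- Anderson's inequality [21] states that $\mathbb E[g(\boldsymbol x-m)]\le\mathbb E[g(\boldsymbol x)]$ for every $m$ and every nonnegative, even, quasi-concave $g$.

Both $\boldsymbol\Delta_f$ and $\boldsymbol\Delta_B$ have mean zero. It therefore suffices to show that $\mathbb E[(c-\boldsymbol\Delta_f)_+]\le\mathbb E[(c-\boldsymbol\Delta_B)_+]$ for every real $c$.

Assume $\mathbb E[f(\boldsymbol x)]=0$. The set $S=\{z:f(z)<c\}$ is convex, and we may assume $\gamma(S)>0$. Let $\mu=\gamma(\cdot\mid S)$, and let $m$ be its mean. The function $\varphi(z)=z^{\mathsf T}Bz-f(z+m)$ is convex, so Hargé's inequality gives
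$$
\int(z-m)^{\mathsf T}B(z-m)\,d\mu(z)-\int f\,d\mu\le\operatorname{tr}(B)-\mathbb E[f(\boldsymbol x+m)]\le\operatorname{tr}(B).
$$
The last step holds because $f$ is convex and balanced. Consequently,
$$
\begin{aligned}
\mathbb E[(c-\boldsymbol\Delta_f)_+]=\int_S(c-f)\,d\gamma
&\le\int_S\big(c+\operatorname{tr}(B)-(z-m)^{\mathsf T}B(z-m)\big)\,d\gamma(z)\\
&\le\mathbb E\big[\big(c+\operatorname{tr}(B)-(\boldsymbol x-m)^{\mathsf T}B(\boldsymbol x-m)\big)_+\big].
\end{aligned}
$$
By Anderson's inequality, this is at most $\mathbb E[(c-\boldsymbol\Delta_B)_+]$. ∎

## VIII. Proof of Proposition 5

We follow the method of Székely and Bakirov [5], which reduces the sign of a derivative to the location of a mode.

Let $\boldsymbol Z=\sum_j\lambda_j\boldsymbol\xi_j^2$ with all $\lambda_j>0$, and let $p$ be its density. Let $p_i$ be the density of $\boldsymbol Z+\lambda_i\chi_2^2$, where the summands are independent. Polar coordinates show that $\Pr(\boldsymbol Z>z)$ is smooth in the positive variables $\lambda_j$ and $z$. The Laplace transform of $p$ is $\prod_j(1+2\lambda_js)^{-1/2}$, and that of $p_i$ has the extra factor $(1+2\lambda_is)^{-1}$. Comparing transforms gives
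$$
\frac{\partial}{\partial\lambda_i}\Pr(\boldsymbol Z>z)=p_i(z),\qquad p-p_i=2\lambda_ip_i',\qquad zp(z)=\sum_i\lambda_ip_i(z).\tag{32}
$$

If the $\lambda_j$ are the eigenvalues of $A$, the first two identities yield
$$
\frac{\partial}{\partial\lambda_i}\Pr(\boldsymbol\Delta_A>t)=(p_i-p)\big(t+\operatorname{tr}(A)\big)=-2\lambda_i\,p_i'\big(t+\operatorname{tr}(A)\big).
$$
Suppose $\lambda_i$ is a smallest eigenvalue. The variable $\boldsymbol Z+\lambda_i\chi_2^2$ is a weighted sum of $n+2$ squares, with mean $\operatorname{tr}(A)+2\lambda_i$ and smallest weight $\lambda_i$. By Lemma 2, $p_i'\le0$ on $[\operatorname{tr}(A),\infty)$. The derivative above is therefore nonnegative for $t\ge0$.

Now replace each $\lambda_j$ by $\max\{\lambda_j,a\}$, and let $a$ increase from $\min_j\lambda_j$ to $\alpha$. Only smallest eigenvalues move, so the tail probability never decreases. The path ends at $\alpha I_n$, where the tail probability is $1-F_n(n+t/\alpha)$. ∎

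## IX. Concluding Remarks

Linear functions are extremal for Gaussian exponential moments when the gradient is constrained. We have shown that quadratic forms play the same role for balanced functions when the Hessian is constrained. Estimates of the determinant (1), such as those in [3] and [4], are consequently concentration inequalities for general smooth functions.

We leave two questions open. The first is whether the logarithm in (11) can be removed for every spectrum. The second is whether the upper bound (9) still holds when $\boldsymbol x$ on its left side has a density $e^{-U}$ with $\nabla^2U\succeq I_n$ and $f$ is balanced for that density.

## Appendix A: Proof of Lemma 1

The lemma is known, and we include its short derivation for completeness. Both inequalities are invariant under translation, so assume $\mathbb E[\boldsymbol z]=0$.

For the upper bound we follow [22]. Let $U^*$ be the Legendre transform of $U$. The functional Blaschke–Santaló inequality [23] states that $\int e^{-U}\int e^{-U^*}\le(2\pi)^n$ whenever $e^{-U}$ is a log-concave density with mean zero. The map $\nabla U$ is a diffeomorphism of $\mathbb R^n$, and $U^*(\nabla U(z))=z^{\mathsf T}\nabla U(z)-U(z)$. A change of variables and Jensen's inequality give
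$$
\begin{aligned}
(2\pi)^n\ge\int e^{-U^*}&=\mathbb E\big[e^{2U(\boldsymbol z)-\boldsymbol z^{\mathsf T}\nabla U(\boldsymbol z)}\det\nabla^2U(\boldsymbol z)\big]\\
&\ge\exp\big(2h(\boldsymbol z)-n+\mathbb E[\ln\det\nabla^2U(\boldsymbol z)]\big).
\end{aligned}
$$
Here we used $\mathbb E[U(\boldsymbol z)]=h(\boldsymbol z)$ and $\mathbb E[\boldsymbol z^{\mathsf T}\nabla U(\boldsymbol z)]=n$. Taking logarithms proves the upper bound.

For the lower bound, integration by parts shows that the Fisher information matrix of $\boldsymbol z$ is $\mathcal J=\mathbb E[\nabla^2U(\boldsymbol z)]$. Stam's inequality [17] states that a random vector in $\mathbb R^n$ whose Fisher information matrix has trace $n$ has entropy at least $\frac n2\ln(2\pi e)$. Apply it to $\mathcal J^{1/2}\boldsymbol z$, which has Fisher information matrix $I_n$ and entropy $h(\boldsymbol z)+\frac12\ln\det\mathcal J$. ∎

## Appendix B: Proof of Lemma 2

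By polar coordinates, $\boldsymbol Z=\sum_i\lambda_i\boldsymbol\xi_i^2$ is a scale mixture of $\chi_d^2$ variables, with scales in $[\min_i\lambda_i,\max_i\lambda_i]$. Its density $p$ is therefore smooth on $(0,\infty)$. If $d\le2$, it is nonincreasing there.

Let $d\ge3$, so that $p$ vanishes at $0$ and at $\infty$. Sums of independent gamma variables are self-decomposable, and self-decomposable laws are unimodal by Yamazato's theorem [24]. Hence $p$ attains its maximum at some $z_0>0$ and is nonincreasing on $[z_0,\infty)$.

We use the last two identities in (32), which rely only on Laplace transforms. Each $p_i$ is an average of translates of $p$, so $p_i(z_0)\le p(z_0)$ and thus $p_i'(z_0)\ge0$. Differentiating $zp(z)=\sum_i\lambda_ip_i(z)$ at $z_0$ gives $p(z_0)=\sum_i\lambda_ip_i'(z_0)$. Therefore
$$
\Big(\sum_i\lambda_i-z_0\Big)p(z_0)=\sum_i\lambda_i\big(p(z_0)-p_i(z_0)\big)=\sum_i2\lambda_i^2\,p_i'(z_0)\ge2\big(\min_i\lambda_i\big)\,p(z_0).
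$$
Thus $z_0\le\sum_i\lambda_i-2\min_i\lambda_i$. ∎
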